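# A SHORT PROOF OF FABIAN'S THEOREMS ON THE SPEED OF STOCHASTIC APPROXIMATION OF MINIMA

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Fabian (1967) accelerated the Kiefer-Wolfowitz procedure for functions $f$ whose coordinate derivatives of order $s+1$, $s$ even, are bounded near the point of minimum $\theta$. With suitable constants and a square integrable starting point, his procedure gives $E\|X_n-\theta\|^2=O(n^{-s/(s+1)})$, provided the gradient obeys two-sided linear bounds and a continuity condition. This order is exact for the procedure on that class. Under conditions on the Hessian and on the behaviour of $f$ away from $\theta$, nearly the same order holds with probability one. Both results are proved here, in every dimension and for all the constants he admits, as Theorems 5.1 and 5.3. The two upper bounds come from one inequality, Lemma 4.1. Exactness follows by summing the recursion over one block of indices. Convergence with probability one and its speed are obtained together from one supermartingale, given in Lemma 4.2.

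**2. Introduction.** Fabian's results comprise three assertions, and it will be useful to say for each how the present proof differs from earlier ones.

The largest saving concerns the speed with probability one. The original proof first obtains $X_n\to\theta$ from a theorem of the type of Blum (1954). It then improves the exponent by induction, using at each stage a lemma of Dubins and Freedman (1965) and a variant of a lemma of Chung (1954). A shorter modern method applies the theorem of Robbins and Siegmund (1971) to a weighted error; see Sebbouh, Gower and Defazio (2021), Liu and Yuan (2022) and, closest to our setting because bias and growing variance are allowed, Karandikar and Vidyasagar (2023). The speeds of the required order in the last two papers rest on an inequality such as $\|\operatorname{grad}f\|^2\ge K(f-f(\theta))$ on the whole space, which Fabian's conditions do not imply (Remark 5.4). Local conditions have been treated by linearizing a process already known to converge (Mokkadem and Pelletier (2007)), or on the event that the process stays in a neighborhood (Weissmann, Klein, Azizian and Döring (2024)). We keep the weighted error but put it under a logarithm, and add the unweighted error. No preliminary convergence theorem, stopping time or induction on the exponent is then needed, nor is the Robbins-Siegmund theorem. We know of no earlier use of this sum.

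For exactness, Fabian distinguishes dominant variance from dominant bias, argues separately in one and in several dimensions in the latter case, and uses a lower version of Chung's lemma. Here one identity replaces all of this. Sums over blocks of bounded total step length are familiar from Kushner and Clark (1978). The principle that convergence of the iterates forces such sums of errors to be small underlies the necessary conditions of Wang, Chong and Kulkarni (1996); for speeds see Chong, Wang and Kulkarni (1999). We use it in mean square.

For the upper bound in mean square no new idea is claimed. The route is that of Dupač (1957) and Fabian, and the saving is that its main step also serves for the other theorem. The closing induction is a standard substitute for Chung's lemma; compare Broadie, Cicek and Zeevi (2011). The same order is attained by the randomized procedures of Polyak and Tsybakov (1990) and Dippon (2003), which are not treated here.

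Beyond calculus and elementary facts about expectations, we use only that a non-negative supermartingale has a finite limit with probability one (Doob (1953), Chapter VII).

The following notation and assumptions are in force throughout. The real function $f$ on $R^k$ has first partial derivatives everywhere, forming the vector $D(x)$. Coordinates are written as superscripts, $e_j$ is the $j$th unit vector, and $C(r)=\{x:\|x-\theta\|\le r\}$. For an even integer $s=2m\ge2$ and some $\epsilon>0$, the derivatives $\partial^{s+1}f/\partial(x^{(j)})^{s+1}$ exist and are bounded on $C(2\epsilon)$. We put

$$a_n=an^{-\alpha},\qquad c_n=cn^{-\gamma},\qquad \beta=\min\{2s\gamma,\ \alpha-2\gamma\},\tag{2.1}$$

where $a>0$, $c>0$, $0<\alpha\le1$, $0<\gamma<\alpha/2$, and

$$\omega_n(x)=\sup\{\|D(\xi)-D(x)\|:\|\xi-x\|\le c_n\}.$$

The random vectors $X_n$ satisfy $X_{n+1}=X_n-a_nY_n$, with $Y_n$ as in Section 3, and $E_n$ is conditional expectation given $X_1,\dots,X_n$. The sign $\asymp$ means that the ratio of the two sides eventually lies between positive constants. In proofs and examples we take $\theta=0$ and $f(\theta)=0$.

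**3. The bias of $Y_n$.** Fix $0<u_1<\dots<u_m\le1$ and let $v_1,\dots,v_m$ solve the non-singular system of Vandermonde type

$$2\sum_i v_iu_i=1,\qquad \sum_i v_iu_i^{\,l}=0\quad(l=3,5,\dots,s-1).\tag{3.1}$$

For a function $h$ of a real variable $t$ write

$$\Lambda_nh=c_n^{-1}\sum_i v_i\,[h(c_nu_i)-h(-c_nu_i)],$$

and let $M_n^{(j)}(x)$ be the value of $\Lambda_n$ at $h(t)=f(x+te_j)$. We assume that, for a constant $S$,

$$Y_n=M_n(X_n)+Z_n,\qquad E_nZ_n=0,\qquad E_n\|Z_n\|^2\le Sc_n^{-2}.\tag{3.2}$$

Fabian forms $Y_n$ by replacing the differences in $M_n(X_n)$ with conditionally independent unbiased estimates of variance at most $2\sigma^2$. His $Y_n$ therefore satisfies (3.2) with $S=2k\sigma^2\sum v_i^2$.

The functional $\Lambda_n$ vanishes on even functions. By (3.1) and the mean value theorem, respectively,

$$\Lambda_np=p'(0),\qquad |\Lambda_nh|\le w\sup_{|t|\le c_n}|h'(t)|\tag{3.3}$$

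for every polynomial $p$ of degree at most $s$ and every differentiable $h$, where $w=2\sum|v_i|u_i$. These two facts give the estimate on which Fabian's method rests.

LEMMA 3.1. *There is a constant $K$ such that*

$$\|M_n(x)-D(x)\|\le K\omega_n(x)\quad\text{for all }x\text{ and }n,\tag{3.1.1}$$

$$\|M_n(x)-D(x)\|\le Kc_n^s\quad\text{if }x\in C(\epsilon),\ c_n<\epsilon.\tag{3.1.2}$$

PROOF. Let $h(t)=f(x+te_j)$. Let $p$ be its Taylor polynomial at $0$, of degree $1$ for (3.1.1) and of degree $s$ for (3.1.2). Then $M_n^{(j)}(x)-D^{(j)}(x)=\Lambda_n(h-p)$. On $|t|\le c_n$, the quantity $|h'-p'|$ is at most $\omega_n(x)$ in the first case, and at most $c_n^s\sup_{|t|\le c_n}|h^{(s+1)}(t)|/s!$ in the second. Apply the inequality in (3.3).

EXAMPLE 3.2. Given $0<K_0<K_1$, put $\lambda=(K_1+K_0)/2$, $\mu=(K_1-K_0)/2$ and

$$f(x)=\sum_j\varphi(x^{(j)}),\qquad \varphi(t)=\tfrac12\lambda t^2+\mu(\sin t-t).$$

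This $f$ is infinitely differentiable. We have $\varphi'(0)=0$, $|\varphi''|\le K_1$ and, since $|\cos t-1|\le|t|$, also $t\varphi'(t)\ge K_0t^2$. The addition formula for the sine gives

$$M_n^{(j)}(x)=\lambda x^{(j)}+\mu(q_n\cos x^{(j)}-1),\qquad q_n=\Lambda_n\sin,\quad |q_n|\le w.$$

The polynomial $t\prod_i(t^2-c_n^2u_i^2)$ vanishes at all the points $\pm c_nu_i$, and has the form $t^{s+1}+p(t)$ with $p$ of degree less than $s$. Hence $\Lambda_nt^{s+1}=-p'(0)=(-1)^{m+1}(u_1\cdots u_m)^2c_n^s$. Expanding the sine, we get

$$q_n-1=-(u_1\cdots u_m)^2c_n^s/(s+1)!+O(c_n^{s+2}).$$

Thus, with $L_0=\lambda+\mu w$,

$$\|M_n(x)-M_n(0)\|\le L_0\|x\|,\qquad c_n^{-s}M_n(0)\text{ has a non-zero limit.}\tag{3.2.1}$$

**4. Two preparatory lemmas.** The first lemma will be applied both to $V(x)=\frac12\|x\|^2$ and to $V=f$. The device of measuring the bias against a general vector field $g$ comes from Fabian's Corollary 3.6.

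LEMMA 4.1. *Let $V\ge0$ be a function on $R^k$ with a Lipschitz gradient $g$. Suppose that, for positive constants $\kappa$, $K_1$ and numbers $\eta_n\to0$,*

$$\langle g,D\rangle\ge\kappa\|g\|^2,\qquad\|D\|\le K_1\|g\|\quad\text{on }R^k,\tag{4.1.1}$$

$$\omega_n\le\eta_n\|g\|\quad\text{outside }C(\epsilon),\text{ for large }n.\tag{4.1.2}$$

*Then for every $\kappa_1<\kappa$ there is a $B>0$ such that, for all $n$ beyond a non-random index,*

$$E_nV(X_{n+1})\le V(X_n)-\kappa_1a_n\|g(X_n)\|^2+Bn^{-\alpha-\beta}.\tag{4.1.3}$$

PROOF. If $L$ is a Lipschitz constant of $g$, integration along a segment gives

$$V(x-y)\le V(x)-\langle g(x),y\rangle+\tfrac12L\|y\|^2.$$

Take $x=X_n$, $y=a_nY_n$, and evaluate $g$, $D$ and $R=M_n-D$ at $X_n$. Put $\eta=(\kappa-\kappa_1)/2$. From (3.2), (4.1.1) and $\|g\|\,\|R\|\le\eta\|g\|^2+\eta^{-1}\|R\|^2$ we have

$$\langle g,E_nY_n\rangle\ge(\kappa-\eta)\|g\|^2-\eta^{-1}\|R\|^2,\qquad E_n\|Y_n\|^2\le2K_1^2\|g\|^2+2\|R\|^2+Sc_n^{-2}.$$

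Therefore

$$E_nV(X_{n+1})\le V(X_n)-a_n(\kappa-\eta-LK_1^2a_n)\|g\|^2+a_n(\eta^{-1}+La_n)\|R\|^2+LSa_n^2c_n^{-2}.$$

For large $n$, Lemma 3.1 and (4.1.2) give $\|R\|^2\le K^2(c_n^{2s}+\eta_n^2\|g\|^2)$, wherever $X_n$ lies. After this substitution the coefficient of $-a_n\|g\|^2$ tends to $\kappa-\eta>\kappa_1$. The remaining error terms are $O(a_nc_n^{2s}+a_n^2c_n^{-2})=O(n^{-\alpha-\beta})$.

LEMMA 4.2. *Let $V_n\ge0$ be a finite random variable determined by $X_1,\dots,X_n$. Let $0<\tau<\beta$, $\delta>0$, $B>0$, and suppose that for $n\ge n_0$*

$$E_nV_{n+1}\le V_n-\tau n^{-1}\min\{V_n,\delta\}+Bn^{-1-\beta}.\tag{4.2.1}$$

*Then $\sup_n n^\tau V_n<\infty$ with probability one.*

PROOF. Dividing $V_n$ and $B$ by $\delta$, we may take $\delta=1$. Put

$$W_n=V_n+\log(1+n^\tau V_n).\tag{4.2.2}$$

The numbers $r_n=B(n+1)^\tau n^{-1-\beta}$ are summable. Let $\chi_n=\tau/n$ if $V_n>1$, and $\chi_n=0$ otherwise. Since $(n+1)^\tau\le e^{\tau/n}n^\tau$ and $1-\tau/n\le e^{-\tau/n}$, relation (4.2.1) gives in both cases

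$$E_nV_{n+1}\le V_n-\chi_n+r_n,\qquad E_n(n+1)^\tau V_{n+1}\le e^{\chi_n}n^\tau V_n+r_n.\tag{4.2.3}$$

By Jensen's inequality and the second of these relations,

$$E_n\log(1+(n+1)^\tau V_{n+1})\le\log(1+e^{\chi_n}n^\tau V_n+r_n)\le\log(1+n^\tau V_n)+\chi_n+r_n.$$

On adding the first relation, $\chi_n$ cancels and $E_nW_{n+1}\le W_n+2r_n$. So $W_n+2\sum_{i\ge n}r_i$, $n\ge n_0$, is a non-negative supermartingale, integrable on each of the events $\{V_{n_0}\le l\}$, $l=1,2,\dots$. It is therefore bounded with probability one, and by (4.2.2) so is $n^\tau V_n$.

**5. The two theorems.** The theorems carry the same numbers as in Fabian (1967). The assumptions of Section 2 and relation (3.2) are understood in both.

THEOREM 5.1. *Let $E\|X_1\|^2<\infty$, and let $\omega_n(x)/\|x-\theta\|\to0$ uniformly outside $C(\epsilon)$. Suppose that, for positive $K_0$, $K_1$ and all $x$,*

$$\langle x-\theta,D(x)\rangle\ge K_0\|x-\theta\|^2,\qquad\|D(x)\|\le K_1\|x-\theta\|,\tag{5.1.1}$$

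*and that $2aK_0>\beta$ in case $\alpha=1$. Then*

$$E\|X_n-\theta\|^2=O(n^{-\beta}).\tag{5.1.2}$$

*Moreover, for every $k$, $s$, $u_1,\dots,u_m$ and all constants in (2.1), there are $f$ and $Y_n$, the latter of Fabian's form, which meet these conditions and for which, whatever the square integrable $X_1$,*

$$\limsup n^\beta E\|X_n-\theta\|^2>0.\tag{5.1.3}$$

REMARK 5.2. The choice $\alpha=1$, $\gamma=1/(2s+2)$ gives $\beta=s/(s+1)$. Each step uses $ks$ observations of $f$, so the order is the same in terms of the number of observations. The condition on $\omega_n$ is Fabian's continuity condition, which he imposes outside $C(\epsilon/2)$. The moment condition on $X_1$ is tacit in his statement and cannot be omitted: if $f(x)=\frac12K_0\|x\|^2$ and $Z_n=0$, then $X_n=X_1\prod_{i<n}(1-K_0a_i)$.

PROOF OF THEOREM 5.1. Write $b_n=E\|X_n\|^2$. By (3.1.1) and (5.1.1) each $M_n$ grows at most linearly, so every $b_n$ is finite. Apply Lemma 4.1 with $V(x)=\frac12\|x\|^2$, $g(x)=x$ and $\kappa=K_0$. Choose $\kappa_1\in(0,K_0)$ so that $A=2a\kappa_1$ exceeds $\beta$ if $\alpha=1$. Taking expectations, we find $n_1$ and $d>0$ such that, for $n\ge n_1$,

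$$b_{n+1}\le(1-An^{-\alpha})b_n+2Bn^{-\alpha-\beta},\qquad An^{-\alpha}\le1,\qquad A-d\ge\beta n^{\alpha-1}.$$

Let $Q=\max\{2B/d,\ n_1^\beta b_{n_1}\}$. The inequality $b_n\le Qn^{-\beta}$ holds for $n=n_1$, and if it holds for some $n\ge n_1$, then

$$b_{n+1}\le Qn^{-\beta}[1-(A-d)n^{-\alpha}]\le Qn^{-\beta}(1-\beta/n)\le Q(n+1)^{-\beta}.$$

This proves (5.1.2).

For the second assertion take $f$ from Example 3.2, with $K_1>K_0>\beta/(2a)$. It satisfies (5.1.1), and $\omega_n\le K_1c_n$. Let its values be observed with standard normal errors, independent of each other and of $X_1$. Then $E\|Z_n\|^2=Sc_n^{-2}$ with $S=2k\sum v_i^2>0$.

Put $N'=N+\lceil N^\alpha\rceil\le2N$, and let $\sum$ extend over $N\le n<N'$. Summing the recursion gives

$$\sum a_n[M_n(0)+Z_n]=X_N-X_{N'}-\sum a_n[M_n(X_n)-M_n(0)].\tag{5.1.4}$$

The $Z_n$ are orthogonal and have mean zero. By (3.2.1), the mean square of the left side is therefore

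$$\Big\|\sum a_nM_n(0)\Big\|^2+S\sum a_n^2c_n^{-2}\asymp N^{-2s\gamma}+N^{2\gamma-\alpha}\asymp N^{-\beta}.$$

Since $\sum a_n\le2a$, Minkowski's inequality and (3.2.1) bound the mean square of the right side by

$$(2+2aL_0)^2\sup_{n\ge N}b_n\le(2+2aL_0)^2N^{-\beta}\sup_{n\ge N}n^\beta b_n.$$

Hence $\sup_{n\ge N}n^\beta b_n$ stays above a positive constant as $N\to\infty$, which is (5.1.3).

THEOREM 5.3. *Let $\alpha=1$, let $X_1$ be arbitrary, and assume the following.*

(i) *$D(\theta)=0$, and $f$ has a bounded Hessian $H$ on $R^k$. At $\theta$ the Hessian is continuous and has smallest eigenvalue $\lambda_0>0$.*

(ii) *For each $r>0$, both $f-f(\theta)$ and $\|D\|$ are bounded below outside $C(r)$ by some $\rho(r)>0$.*

*Then for every $\tau<\min\{\beta,2a\lambda_0\}$, with probability one,*

$$n^{\tau/2}(X_n-\theta)\to0.\tag{5.3.1}$$

*In particular, under Fabian's condition $2a\lambda_0>\beta$ this holds for every $\tau<\beta$.*

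PROOF. We may suppose $\tau>0$. Choose $\lambda$ with $\tau/(2a)<\lambda<\lambda_0$, and write $H_0=H(0)$. By (i),

$$D(x)=H_0x+o(\|x\|),\qquad f(x)=\tfrac12\langle x,H_0x\rangle+o(\|x\|^2)$$

as $x\to0$. Also $\|H_0x\|^2\ge\lambda_0\langle x,H_0x\rangle\ge\lambda_0^2\|x\|^2$. Hence, for some $r>0$,

$$\|D(x)\|^2\ge2\lambda f(x)\ge\lambda^2\|x\|^2\quad\text{on }C(r).\tag{5.3.2}$$

With $\delta=\rho(r)^2/(2\lambda)$, it follows from (ii) that

$$\|D\|^2\ge2\lambda\min\{f,\delta\}\quad\text{on }R^k.\tag{5.3.3}$$

Because $H$ is bounded, $D$ has a Lipschitz constant $L$. Thus $\omega_n\le Lc_n\le Lc_n\|D\|/\rho(\epsilon)$ outside $C(\epsilon)$. Also $f\ge0$ by (ii). Lemma 4.1 therefore applies with $V=f$, $g=D$, $\kappa=K_1=1$ and $\kappa_1=\tau/(2a\lambda)$. By (5.3.3), its conclusion implies (4.2.1) for $V_n=f(X_n)$.

Lemma 4.2 now gives $f(X_n)=O(n^{-\tau})$ with probability one. Then eventually $f(X_n)<\rho(r)$, so that $X_n\in C(r)$, and (5.3.2) yields $\|X_n\|^2=O(n^{-\tau})$. The same holds for a slightly larger $\tau$, and (5.3.1) follows.

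REMARK 5.4. The function $f(x)=(1+\|x\|^2)^{1/2}-1$ satisfies the conditions of Theorem 5.3. It is unbounded and has a bounded gradient, so no inequality $\|D\|^2\ge Kf$ with $K>0$ holds on all of $R^k$. The minimum in (5.3.3) thus cannot be removed. This is the reason for the logarithm in (4.2.2): while $V_n$ is large, the growing weight adds at most $\tau/n$ to the logarithm, and the expected decrease of $V_n$ compensates for it.

## REFERENCES

Blum, J. R. (1954). Multidimensional stochastic approximation methods. *Ann. Math. Statist.* **25** 737–744.

Broadie, M., Cicek, D. and Zeevi, A. (2011). General bounds and finite-time improvement for the Kiefer-Wolfowitz stochastic approximation algorithm. *Oper. Res.* **59** 1211–1224.

Chong, E. K. P., Wang, I.-J. and Kulkarni, S. R. (1999). Noise conditions for prespecified convergence rates of stochastic approximation algorithms. *IEEE Trans. Inform. Theory* **45** 810–814.

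Chung, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.* **25** 463–483.

Dippon, J. (2003). Accelerated randomized stochastic optimization. *Ann. Statist.* **31** 1260–1281.

Doob, J. L. (1953). *Stochastic Processes.* Wiley, New York.

Dubins, L. E. and Freedman, D. A. (1965). A sharper form of the Borel-Cantelli lemma and the strong law. *Ann. Math. Statist.* **36** 800–807.

Dupač, V. (1957). O Kiefer-Wolfowitzově aproximační metodě. *Časopis Pěst. Mat.* **82** 47–75.

Fabian, V. (1967). Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.* **38** 191–200.

Karandikar, R. L. and Vidyasagar, M. (2023). Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications. arXiv:2312.02828.

Kushner, H. J. and Clark, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* Springer, New York.

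Liu, J. and Yuan, Y. (2022). On almost sure convergence rates of stochastic gradient methods. arXiv:2202.04295.

Mokkadem, A. and Pelletier, M. (2007). A companion for the Kiefer-Wolfowitz-Blum stochastic approximation algorithm. *Ann. Statist.* **35** 1749–1772.

Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems Inform. Transmission* **26** 126–133.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics* 233–257. Academic Press, New York.

Sebbouh, O., Gower, R. M. and Defazio, A. (2021). Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *Proc. Mach. Learn. Res.* **134**. arXiv:2006.07867.

Wang, I.-J., Chong, E. K. P. and Kulkarni, S. R. (1996). Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Adv. Appl. Probab.* **28** 784–801.

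Weissmann, S., Klein, S., Azizian, W. and Döring, L. (2024). Almost sure convergence rates of stochastic gradient methods under gradient domination. arXiv:2405.13592.
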